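# SAME WEIGHTS, PLEASE! A TIGHT LOWER BOUND FOR MISMATCHED INEXACT BLOCK COORDINATE DESCENT IN HYPERSPECTRAL SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid inexact block coordinate descent (HiBCD) fuses a hyperspectral image with a multispectral image, and reaches a Frank-Wolfe (FW) gap of $O(1/\sqrt K)$ in $K$ iterations. We ask whether this guarantee survives when a block update down-weights or drops a data term. Let the endmember update give relative weight $\lambda$ to the multispectral term, and the abundance update relative weight $\mu$ to the hyperspectral term. We show that the guarantee survives exactly when $\lambda\mu=1$. For bounded weights, the gap, measured for each block against its own loss, reaches $O(1/\sqrt K+|1-\lambda\mu|)$, and the second term is tight in the worst case. The lower bound holds on an open set of starting points, for three endmembers, box blur of any size, and any spectral response with a repeated nonzero singular value. It is proportional to the noise level, which may be arbitrarily small. For given weights, one instance defeats exact, proximal gradient and FW updates, applied in any order and with any step sizes up to the standard ones. With a specially designed spatial response, failure also occurs on a noise-free, identifiable scene.

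***Index Terms*—** Hyperspectral super-resolution, inexact block coordinate descent, lower bounds

## 1. INTRODUCTION

This paper concerns the limits of inexact optimization in hyperspectral super-resolution (HSR). In HSR, a spatially coarse hyperspectral (HS) image and a spectrally coarse multispectral (MS) image are combined into an image that is fine in both respects. A common formulation factors that image into endmembers and abundances, and minimizes the sum of an HS and an MS fitting error.

Wu *et al.* [1, 2] replaced the exact block coordinate descent (BCD) of [3] with single proximal gradient (PG) or Frank-Wolfe (FW) steps. Their scheme, HiBCD, has an $O(1/\sqrt K)$ rate, but each update still processes both images. It is tempting to save more. Without the MS term, the endmember update works on the coarse grid. Without the HS term, the abundance problem separates over pixels. Dropping both gives the alternating scheme behind coupled non-negative matrix factorization [4] and SupResPALM [5], whose convergence is described as unknown in [2, Sec. 3.3]. How far can the guarantee of [1] be pushed in this direction?

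We answer the question for a two-parameter family containing all these choices. The guarantee holds if and only if the two blocks weight the images in the same proportion. Otherwise the gap can remain above a floor, whose worst-case order is linear in the mismatch. Smaller steps, more inner iterations and a different block order do not remove the floor.

Blocks with different losses form a game, and the closest ideas come from that literature. Consistent weights give a weighted potential game [6]. Candogan *et al.* [7] showed that dynamics in finite games close to a potential game approach approximate equilibria, and our upper bound follows their principle. Letcher [8] and Hsieh *et al.* [9] proved non-convergence for broad classes of algorithms, using losses designed for that purpose. Here the losses are prescribed by the HSR model. They may be arbitrarily close to each other, and they may even share a zero-residual minimizer. Our class of updates adapts the strong descent condition of [10]. The proof uses a log-volume potential, reminiscent of minimum-volume unmixing [11], and an averaging argument from the proof of John's theorem [12].

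Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, $s_j$ is the $j$th column of $S$, and $\mathbf 1$ is an all-one vector.

## 2. PROBLEM STATEMENT

We use the model of [1]. An image $X\in\mathbb R^{M\times L}$ is observed as

$$Y_{\rm M}=FX+V_{\rm M},\qquad Y_{\rm H}=XG+V_{\rm H}.\tag{1}$$

Here $F\in\mathbb R^{M_{\rm M}\times M}$ and $G\in\mathbb R^{L\times L_{\rm H}}$ are the spectral and spatial responses, with $M_{\rm M}<M$ and $L_{\rm H}<L$, and $V_{\rm M},V_{\rm H}$ are noise. The image is a product of a matrix in $\mathcal A=[0,1]^{M\times N}$ and a matrix in $\mathcal S$, the set of $N\times L$ matrices with columns in the unit simplex. The fitting problem is

$$\min_{A\in\mathcal A,\,S\in\mathcal S} f_{\rm M}+f_{\rm H},\qquad f_{\rm M}=\tfrac12\|Y_{\rm M}-FAS\|^2,\quad f_{\rm H}=\tfrac12\|Y_{\rm H}-ASG\|^2.\tag{2}$$

Fix $\Lambda\ge1$. For weights $\lambda,\mu\in[0,\Lambda]$, let

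$$\ell_A=f_{\rm H}+\lambda f_{\rm M},\qquad \ell_S=f_{\rm M}+\mu f_{\rm H},$$

and consider the scheme

$$S^{k+1}=\mathsf{UD}_S(A^k,S^k),\qquad A^{k+1}=\mathsf{UD}_A(A^k,S^{k+1}),\tag{3}$$

where $\mathsf{UD}_S$ acts on $\ell_S$ and $\mathsf{UD}_A$ on $\ell_A$. Each is one of three *standard updates*: exact minimization, a PG step whose size is the reciprocal of the block Lipschitz constant, or an FW step with exact line search. HiBCD has $\lambda=\mu=1$, and the scheme behind [4, 5] has $\lambda=\mu=0$.

We measure progress by

$$\Gamma(A,S)=\max_{A'\in\mathcal A}\langle\nabla_A\ell_A,A-A'\rangle+\max_{S'\in\mathcal S}\langle\nabla_S\ell_S,S-S'\rangle .$$

For $\lambda=\mu=1$ this is the FW gap [13] of Problem (2). In general, $\Gamma=0$ asks only that each block be optimal for its own loss.

## 3. HOW INEXACT CAN BCD BE?

### 3.1. Descent Steps

With one block fixed, the other faces a problem of the form $\min_{Z\in\mathcal Z}\ell(Z)=\frac12\|HZ-Y\|^2$, where $H$ is a linear map. Let $\mathrm{gap}(Z)$ be its FW gap, and let $D$ be the diameter of $H\mathcal Z$. For a step from $Z$ to $Z^+\in\mathcal Z$, write $\Delta Z=Z^+-Z$ and $\delta=\ell(Z)-\ell(Z^+)$. Given $c>0$, we call it a *$c$-descent step* if

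$$D\,\delta\ \ge\ c\cdot\mathrm{gap}(Z)\,\|H\Delta Z\|.\tag{4}$$

This condition allows arbitrarily short steps. It is invariant under scaling of the loss and affine changes of coordinates.

**Lemma 1**

*(i) Every standard update satisfies $\|H\Delta Z\|^2\le2\delta$ and $\mathrm{gap}(Z)\le C\sqrt\delta$, where $C$ depends only on bounds for $H$, $Y$ and $\mathcal Z$.*

*(ii) Suppose that $N=3$ and that, for some $b\ge1$,*

$$G\ge0,\qquad \mathbf 1^TG=\mathbf 1^T,\qquad \|G\|_2^2\le3,\qquad L\le4bL_{\rm H}.\tag{5}$$

*Then exact updates, and PG and FW updates with any positive step size up to the standard one, are $c_0$-descent steps. The constant $c_0>0$ depends only on $F,b,\Lambda$.*

*Proof.* An FW step toward a vertex $P$, of size $\alpha\le\min\{1,\mathrm{gap}/\|H(P-Z)\|^2\}$, has

$$\delta\ge\tfrac12\alpha\,\mathrm{gap}\ge\tfrac12\|H\Delta Z\|^2,\qquad \|H\Delta Z\|\le\alpha D.$$

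This gives (4) with $c=1/2$. With exact line search, $\delta\ge\min\{\mathrm{gap}/2,\ \mathrm{gap}^2/(2D^2)\}$, which gives (i).

An exact update satisfies the same lower bound on $\delta$, and optimality gives $\delta\ge\frac12\|H\Delta Z\|^2$. So (i) holds. To get (4) with $c=1/2$, use $\|H\Delta Z\|\le D$ if the minimum is $\mathrm{gap}/2$, and take the geometric mean of the two bounds otherwise.

Now consider a PG step of size $t\le\|H\|_2^{-2}$, and let $D_0$ be the diameter of $\mathcal Z$. The projection inequality gives

$$\delta\ge\frac{\|\Delta Z\|^2}{2t}\ge\frac{\|H\Delta Z\|^2}2,\qquad \mathrm{gap}\le-\langle\nabla\ell,\Delta Z\rangle+\frac{D_0\|\Delta Z\|}t\le2\delta+\frac{D_0\|\Delta Z\|}t.$$

For the standard $t$ this proves (i). It also proves (4) with $c=1/(2+2C')$ whenever $D_0\|H\Delta Z\|\le C'D\|\Delta Z\|$. It remains to bound $C'$.

For the $A$-block, $D_0^2=3M$, and comparing the all-one and zero matrices gives $D^2\ge ML_{\rm H}$. Also $\|H\Delta Z\|^2\le(L_{\rm H}+\Lambda\|F\|_2^2L)\|\Delta Z\|^2$.

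For the $S$-block, $D_0^2=2L$. Let $D_1^2$ be the maximum of $\|F(a-a')\|^2+\mu\|a-a'\|^2$ over columns $a,a'$ of $A$. Constant abundance maps give $D^2\ge L_{\rm H}D_1^2$. The columns of $\Delta Z$ sum to zero, so $\|H\Delta Z\|^2\le9D_1^2\|\Delta Z\|^2$.

In both cases, (5) bounds $C'$ in terms of $F,b,\Lambda$. ∎

### 3.2. An Upper Bound

**Theorem 1** *With standard updates, scheme (3) satisfies*

$$\min_{1\le k\le K}\Gamma(A^k,S^k)\le C\Big(\frac1{\sqrt K}+|1-\lambda\mu|\Big),$$

*where $C$ depends only on $F,G,N,\Lambda$ and a bound on the data. If $\lambda\mu=1$, then $\Gamma(A^k,S^k)\to0$.*

*Proof.* Let $\delta_S^k$ and $\delta_A^k$ be the two decreases in iteration $k$. The block gap $\max_{Z'}\langle HZ-Y,HZ-HZ'\rangle$ is Lipschitz in $HZ$. Hence Lemma 1(i) bounds it both before and after a step, and

$$\Gamma(A^k,S^k)^2\le C(\delta_S^k+\delta_A^{k-1}).\tag{6}$$

Since $\Gamma$ is bounded, we may assume $|1-\lambda\mu|\le1/2$. Then $\lambda\ge1/(2\Lambda)$.

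We have $\lambda\ell_S=\ell_A-(1-\lambda\mu)f_{\rm H}$. By Lemma 1(i), the $A$-step changes $f_{\rm H}$ by at most $C(\delta_A^k)^{1/2}$. One iteration therefore changes $\lambda\ell_S$ by at most

$$-\lambda\delta_S^k-\delta_A^k+C|1-\lambda\mu|(\delta_A^k)^{1/2}\le-\lambda\delta_S^k-\tfrac12\delta_A^k+\tfrac12C^2(1-\lambda\mu)^2.$$

Summing over $k$ and applying (6) proves both claims. ∎

### 3.3. Lower Bounds

Fix $c>0$, let $N=3$, and let $F$ have a repeated nonzero singular value. This holds, for example, if the MS bands are uniform averages over disjoint groups of spectral bands and two groups have equal size.

A *trap* is a set $\mathcal K\subseteq\mathcal A\times\mathcal S$ with nonempty relative interior that cannot be left by any $c$-descent step, whether on $A$ for $\ell_A$ or on $S$ for $\ell_S$. It thus confines every sequence of such steps, in any order.

**Theorem 2** *Fix an integer $b\ge2$. There are $n$, $\sigma_0>0$ and $c_*>0$, depending only on $F,b,\Lambda,c$, such that the following holds for the box blur $G=I_n\otimes\frac1b\mathbf 1_b$. For all $\lambda,\mu\in[0,\Lambda]$ with $\lambda\mu\ne1$ and all $\sigma\in(0,\sigma_0]$, there is an instance of (1) with a trap on which*

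$$\Gamma\ge c_*\,|1-\lambda\mu|\,\sigma.$$

*In this instance $V_{\rm M}=0$, and every column of $V_{\rm H}$ has norm at most $\sigma$.*

The sensors in Theorem 2 do not depend on the weights, and the data are uniformly bounded. Taking $c=c_0$ and $\sigma=\sigma_0$ shows that the term $|1-\lambda\mu|$ in Theorem 1 is optimal up to a constant factor.

Our second example removes the noise, at the price of a spatial response that is not shift-invariant.

**Theorem 3** *For all $\lambda,\mu\in[0,\Lambda]$ with $\lambda\mu\neq1$, there is a noise-free instance, with $G$ satisfying (5) for $b=1$, that has a trap $\mathcal K$ and the following properties.*

*(a) Every endmember has a pure pixel, and every global minimizer of (2) satisfies $AS=X$.*

*(b) On $\mathcal K$, both $\Gamma$ and the FW gap of Problem (2) are bounded below by a positive constant.*

*(c) On $\mathcal K$, every pure pixel is reconstructed with Euclidean error at least $1/8$.*

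**Corollary 1** *Fix the weights and a standard update for each block. Scheme (3) gives $\Gamma(A^k,S^k)\to0$ for all instances and starting points if and only if $\lambda\mu=1$. Otherwise there is a noise-free instance on which its iterates fail to converge from a nonempty relatively open set of starting points.*

*Proof.* Apply Theorem 1, and Theorem 3 with $c=c_0$. If iterates in the trap converged, both decreases would tend to zero, and (6) would force $\Gamma\to0$. ∎

## 4. PROOF OF THE LOWER BOUNDS

The idea is as follows. The estimated endmembers form a triangle around a ring of pixels. We make the ring seen by the $A$-update slightly smaller than the ring seen by the $S$-update, and slightly rotated. The shrinkage acts as a penalty on the logarithm of the triangle's area, which confines the iterates. The rotation exerts a torque that the ring cannot balance.

We treat Theorem 2 (Case I) and Theorem 3 (Case II, with $b=1$) together. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $F,b,\Lambda,c$. We first choose $\varepsilon>0$ small in terms of these constants, and put $n_0=\lceil\varepsilon^{-2}\rceil$. We then choose $\sigma_0\le1$ small in terms of $\varepsilon$, and take any $\sigma\in(0,\sigma_0]$. The symbol $o(1)$ denotes a quantity that tends to zero with $\sigma_0$ for fixed $\varepsilon$, uniformly in the weights, in $\sigma$ and in $(A,S)$.

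### 4.1. The Instances

**Coordinates.** Let $\beta>0$ be a repeated eigenvalue of $F^TF$, and let $\mathcal P\cong\mathbb R^2$ be a plane in its eigenspace. Let $\Phi\succeq0$ be the restriction of $F^TF/\beta$ to $\mathcal P^\perp$.

We subtract $\frac12\mathbf 1$ from every spectrum and divide by a scale $r\le10^{-4}$ specified below. The offset cancels in the residuals, because the columns of $S$ and $G$ sum to one. From now on $A$ is written in these coordinates, with component $B\in\mathbb R^{2\times3}$ in $\mathcal P$ and component $Q$ in $\mathcal P^\perp$. Columns of norm at most $1/(2r)$ are feasible, and $\mathcal A$ has diameter $O(1/r)$.

Define

$$\omega_S=\frac{\mu}{\beta b+\mu},\qquad\omega_A=\frac1{1+\lambda\beta b},\qquad d=\omega_A-\omega_S=\frac{\beta b(1-\lambda\mu)}{(1+\lambda\beta b)(\beta b+\mu)},$$

and put $\kappa=|d|\sigma$. Then $\omega_A\gtrsim1$, $1-\omega_S\gtrsim1$, $|d|\le1$ and $|d|\asymp|1-\lambda\mu|$.

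**The ring.** Take $n$ blocks of $b$ *ring pixels*, where $n_0$ divides $n$. Let $J$ be rotation by $90^\circ$. For a pixel $j$ in block $i$, set

$$u_j=\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n\big)^T,\qquad w_j=u_j-\kappa(I-\varepsilon J)u_j,$$

$$x_j=u_j-\omega_S(w_j-u_j)/d,\qquad y_j=x_j+(w_j-u_j)/d.$$

Thus $\|x_j\|,\|y_j\|\le3$, $\|y_j-x_j\|\le2\sigma$, and

$$(1-\omega_S)x_j+\omega_Sy_j=u_j,\qquad(1-\omega_A)x_j+\omega_Ay_j=w_j.\tag{7}$$

The true endmembers form an equilateral triangle in $\mathcal P$, centered at the origin, with circumradius $1/(4r)$ and inradius $1/(8r)$. The true value of ring pixel $j$ is $x_j$. The $i$th HS pixel will equal $y^{(i)}$, the common value of $y_j$ on block $i$.

*Case I.* Take $n=n_0$, $r=10^{-4}$ and the box blur. The difference $y_j-x_j$ is HS noise. Its norm in the original units is at most $2r\sigma\le\sigma$.

*Case II.* Take $\kappa^{-4}\le n\le2\kappa^{-4}$ and $r=|d|\kappa/32$. Append the three true endmembers as pure pixels $x_{n+1},x_{n+2},x_{n+3}$. The point $x_j+(y_j-x_j)/\kappa^2$ has norm at most $3+2/(|d|\kappa)\le1/(8r)$. It therefore has nonnegative barycentric coordinates $\theta_j$ in the true triangle.

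Column $j$ of $G$ puts weight $1-\kappa^2$ on pixel $j$ and weights $\kappa^2\theta_j$ on the pure pixels. This produces $y_j$ without noise. Also $\|G\|_2^2\le1+\kappa^4n\le3$, so (5) holds.

**The losses.** Divide $\ell_S$ by $nr^2(\beta b+\mu)$ and $\ell_A$ by $nr^2(1+\lambda\beta b)$, keeping their names. For $\bullet\in\{A,S\}$ we obtain $\ell_\bullet=(1-\omega_\bullet)m+\omega_\bullet h$, where

$$m=\frac1{2nb}\sum_{j=1}^L\big(\|x_j-Bs_j\|^2+\langle Qs_j,\Phi Qs_j\rangle\big),$$

$$h=\frac1{2n}\sum_{i=1}^n\big(\|y^{(i)}-B(SG)_i\|^2+\|Q(SG)_i\|^2\big).$$

### 4.2. An Approximate Potential

Let $\mathsf E$ denote the average over ring pixels, whose index we usually omit. A bar denotes the mean within a block. Note that $\mathsf Eu=0$ and $\mathsf Euu^T=I/2$. Put

$$p=Bs,\qquad e=u-p,\qquad\tilde e=(1-\omega_S)e+\omega_S\bar e,$$

$$v=\mathsf E\|s-\bar s\|^2,\qquad\rho^2=\mathsf E\|e\|^2+\|Q\|^2,$$

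$$\varphi_\bullet=\tfrac12\mathsf E\big[(1-\omega_\bullet)\langle Qs,\Phi Qs\rangle+\omega_\bullet\|Q\bar s\|^2\big].$$

Let $\gamma=\|\nabla_A\ell_A\|$, and let $g$ be the FW gap of the $S$-block for $\ell_S$. Since block averaging is an orthogonal projection,

$$\mathsf E\tilde ee^T=(1-\omega_S)\mathsf Eee^T+\omega_S\mathsf E\bar e\bar e^T\succeq0,\tag{8}$$

and $\mathsf E\langle\tilde e,e\rangle\asymp\mathsf E\|\tilde e\|^2\asymp\mathsf E\|e\|^2$.

For $A=O(1)$ and any feasible $S$, the following expansions hold, where $\ell_0$ does not depend on $(A,S)$:

$$\ell_S=\ell_0+\tfrac12\mathsf E\langle\tilde e,e\rangle+\varphi_S+O(\kappa^2),\tag{9a}$$

$$nb\,\nabla_{s_j}\ell_S=-B^T\tilde e_j+O(\|Q\|^2+\kappa^2)\quad\text{for ring pixels }j,\tag{9b}$$

$$\nabla_B\ell_S=-\mathsf E\tilde es^T+O(\kappa^2),\tag{9c}$$

$$\nabla_B\ell_A=-\mathsf E(\tilde e+w-u)s^T+O(v+\kappa^2),\tag{9d}$$

$$\nabla_Q\ell_\bullet=\nabla_Q\varphi_\bullet+O(\kappa^2).\tag{9e}$$

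In Case I these follow from (7), with no $\kappa^2$ terms. The $O(v)$ term in (9d) is $-dB\,\mathsf E(s-\bar s)(s-\bar s)^T$. In Case II we have $v=0$ and $(SG)_j=s_j+O(\kappa^2)$. The pure pixels add a constant plus $O(1/(nr))$ to $m$, and $O(1/(nr))$ to $\nabla_Am$. These terms are $O(\kappa^2)$ because $1/(nr)\le32\sigma\kappa^2$.

Let $T$ be the convex hull of the columns of $B$, and let $|T|$ be its area. We work in the compact set

$$\mathcal D=\{(A,S)\in\mathcal A\times\mathcal S:\ |T|\le1000,\ \rho\le\kappa^{1/4}\}.$$

On $\mathcal D$, the triangle $T$ contains the disk of radius $1/2$ about the origin. Otherwise $\langle\zeta,\cdot\rangle<1/2$ on $T$ for some unit vector $\zeta$. At least a fifth of the ring pixels have $\langle\zeta,u\rangle\ge3/4$, so we would get $\rho^2\ge1/80$.

A vertex at distance $R$ from the origin now forces $|T|\ge R/2$, so $R\le2000$. Let $\tilde B$ be $B$ with the row $\mathbf 1^T$ appended. Since $|\det\tilde B|=2|T|\ge\pi/2$, both $\tilde B$ and its inverse are $O(1)$.

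Let $\hat s=\tilde B^{-1}(u^T,1)^T$ be the barycentric coordinates of $u$. In root mean square, $s$ and $\bar s$ are within $O(\rho)$ of $\hat s$. In particular $v=O(\mathsf E\|e\|^2)$. Moreover,

$$\mathsf E\hat s\hat s^T=\tilde B^{-1}\mathrm{Diag}(\tfrac12,\tfrac12,1)\tilde B^{-T}\asymp I.$$

Hence, on $\mathcal D$, the Hessian $\mathcal H$ of $\ell_A(\cdot,S)$ and the off-plane terms satisfy

$$\mathcal H\asymp I,\qquad\varphi_A\asymp\|Q\|^2,\qquad\|Q\|=O(\gamma).\tag{10}$$

The last bound holds because $\ell_A(\cdot,S)$ is a function of $B$ plus a positive definite quadratic form in $Q$.

Define on $\mathcal D$

$$W=\ell_S-\ell_0+\frac\kappa2\log|T|+\frac d2\,\mathsf E\langle Q\hat s,(I-\Phi)Q\hat s\rangle.\tag{11}$$

The last two terms depend only on $A$, so an $S$-step changes $W$ and $\ell_S$ equally. The next lemma shows that $W$ also nearly serves as a loss for $A$.

**Lemma 2** *On $\mathcal D$,*

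$$W=\tfrac12\mathsf E\langle\tilde e,e\rangle+\varphi_A+\tfrac\kappa2\log|T|+O(\rho\|Q\|^2+\kappa^2),\tag{12}$$

$$\|\nabla_AW-\nabla_A\ell_A\|\le O(\varepsilon\kappa+v)+o(1)\gamma.\tag{13}$$

*Proof.* The last term of (11) is $\varphi_A-\varphi_S$ with $s$ and $\bar s$ replaced by $\hat s$. The replacement changes the value by $O(\rho\|Q\|^2)$ and the $Q$-gradient by $O(\rho\|Q\|)$. The $B$-gradient of this term is $O(\|Q\|^2)$. Together with (9a), this proves (12).

Next,

$$\tfrac\kappa2\nabla_B\log|T|=\tfrac\kappa2[\,I\ \ 0\,]\tilde B^{-T}=\kappa\,\mathsf Eu\hat s^T.$$

By (9c) and (9d),

$$\nabla_B(\ell_A-\ell_S)=\kappa\,\mathsf Eu\hat s^T+O(\varepsilon\kappa+\kappa\rho+v+\kappa^2).$$

The leading terms agree. Now (13) follows from (9e), (10) and $\rho=o(1)$. ∎

### 4.3. Points with Small Gaps

**Lemma 3** *There is a constant $\tau>0$, independent of $\varepsilon$, such that on $\mathcal D$:*

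*(i) $v=o(1)(g+\gamma+\kappa)$;*

*(ii) if $g,\gamma\le\tau\kappa$, then $W\le2.5\kappa$;*

*(iii) $g+\gamma\gtrsim\varepsilon^3\kappa$.*

*Proof.* Write $\xi$ for any quantity of size $O(g+\gamma+v)+o(1)\kappa$. Let

$$g_j=\max_{a\in T}\langle\tilde e_j,a-p_j\rangle\ge0.$$

The gap $g$ is a sum of nonnegative pixel gaps, so (9b) and (10) give $\mathsf Eg_j=\xi$. Multiplying (9d) on the right by $\mathbf 1$ and by $B^T$ gives

$$\mathsf E\tilde e=\xi,\qquad\mathsf E\tilde ep^T=\tfrac\kappa2(I-\varepsilon J)+\xi.\tag{14}$$

In particular, $\mathsf E\langle\tilde e,p\rangle=\kappa+\xi$. Since $T$ contains the disk of radius $1/2$,

$$\tfrac12\|\tilde e_j\|\le g_j+\langle\tilde e_j,p_j\rangle,\qquad\text{so}\qquad\mathsf E\|\tilde e\|\le2\kappa+\xi.\tag{15}$$

*(i)* In Case II, $v=0$. In Case I, $\max_j\|\tilde e_j\|\le\sqrt{n_0b}\,\rho=o(1)$. Hence

$$v=O(\mathsf E\|\tilde e\|^2)=o(1)\,\mathsf E\|\tilde e\|=o(1)(g+\gamma+v+\kappa).$$

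Absorbing $v$ on the left proves (i). From here on, $\xi=O(g+\gamma)+o(1)\kappa$.

*(ii)* By (14) and (15),

$$\mathsf E\langle\tilde e,e\rangle\le\mathsf E\|\tilde e\|-\mathsf E\langle\tilde e,p\rangle\le\kappa+\xi.$$

Let $R\zeta$ be a vertex of $T$, with $\|\zeta\|=1$. Then $R\langle\tilde e_j,\zeta\rangle\le g_j+\langle\tilde e_j,p_j\rangle$, and the right side is nonnegative by (15). Multiply by $1+\langle\zeta,u_j\rangle\in[0,2]$ and average. This gives

$$R\big(\langle\mathsf E\tilde e,\zeta\rangle+\zeta^T(\mathsf E\tilde ep^T+\mathsf E\tilde ee^T)\zeta\big)\le2\kappa+\xi.$$

By (8) and (14), $R\kappa/2\le2\kappa+\xi$. For small $\tau$ we get $R\le5$, and hence $|T|\le\frac{3\sqrt3}4\cdot25<33$. Now (10) and (12) yield

$$W\le\tfrac\kappa2(1+\log33)+\xi\le2.5\kappa.$$

*(iii)* Let $\eta=2\pi/n_0\asymp\varepsilon^2$. Let $j\mapsto j'$ shift the blocks cyclically by $\pm n/n_0$, so that $u_{j'}=\cos\eta\,u_j\pm\sin\eta\,Ju_j$. Since $p_{j'}\in T$,

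$$g_j\ge\langle\tilde e_j,u_{j'}-u_j\rangle+\langle\tilde e_j,e_j-e_{j'}\rangle.$$

The average of the last term equals

$$\tfrac12(1-\omega_S)\,\mathsf E\|e_j-e_{j'}\|^2+\tfrac12\omega_S\,\mathsf E\|\bar e_j-\bar e_{j'}\|^2\ge0.$$

Using both signs of the shift, we obtain

$$\sin\eta\;|\mathsf E\langle\tilde e,Ju\rangle|\le\mathsf Eg_j+(1-\cos\eta)\,\mathsf E\|\tilde e\|.$$

The matrix in (8) is symmetric, so $\mathsf E\langle\tilde e,Je\rangle=0$. Thus (14) gives $\mathsf E\langle\tilde e,Ju\rangle=-\varepsilon\kappa+\xi$. Consequently,

$$\varepsilon\kappa\le O\big(\varepsilon^{-2}(g+\gamma)\big)+O(\varepsilon^2\kappa)+o(1)\kappa.$$

The last two terms sum to at most $\varepsilon\kappa/2$, which proves (iii). ∎

### 4.4. The Trap

An $A$-step can increase $W$ when $\gamma$ is small. Since the $S$-steps may be arbitrarily short, they need not offset that increase. We therefore add a correction that records how far $A$ can still move by itself. Let

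$$q=\|\mathcal H^{-1/2}\nabla_A\ell_A\|\asymp\gamma,\qquad z=\max\{\varepsilon\kappa,v\},\qquad\Psi=\chi z\min\{q,\chi z\}.$$

Here $\chi$ is a large constant, independent of $\varepsilon$. Note that $q^2/2$ is the excess of $\ell_A$ over its unconstrained minimum in $A$.

**Lemma 4** *The set $\mathcal K=\{(A,S)\in\mathcal D:\ W+\Psi\le3\kappa\}$ is a trap.*

*Proof.* Take $T$ equilateral and centered with inradius $2$, take $Q=0$, and set $s=\hat s$ on the ring. Then $\rho=0$ and

$$W+\Psi=\tfrac\kappa2\log(12\sqrt3)+O(\kappa^2)<2\kappa.$$

By continuity, $\mathcal K$ has nonempty relative interior.

Now fix a point of $\mathcal K$. By (10) and (12), $W-\frac\kappa2\log|T|+O(\kappa^2)\gtrsim\rho^2$. Together with $|T|\ge\pi/4$, (9d) and (9e), this gives

$$\rho=O(\sqrt\kappa),\qquad\gamma=O(\sqrt\kappa),\qquad z=O(\kappa),\qquad|T|\le500.\tag{16}$$

A superscript $+$ denotes a value after one $c$-descent step.

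**An $A$-step.** Since $\ell_A$ does not increase, (10) gives $\|\Delta A\|=O(\gamma)$. By (16), the whole segment from $A$ to $A^+$ lies in $\mathcal D$. Along it, $\|\nabla_A\ell_A\|=O(\gamma)$ and $v$ is constant.

The columns of $A$ have norm at most $2001<1/(4r)$, so every displacement of norm $1/(4r)$ is feasible. The block gap is therefore at least $\gamma/(4r)$, while $D=O(1/r)$. Condition (4) gives

$$\tfrac12\big(q^2-(q^+)^2\big)=\ell_A-\ell_A^+\gtrsim\gamma\|\Delta A\|.$$

Integrating (13) along the segment, we obtain constants $c_1,C_1>0$ such that

$$q^+\le q-c_1\|\Delta A\|,\qquad W^+-W\le(C_1z-c_1q)\|\Delta A\|.$$

Choose $\chi\ge C_1/c_1$. If $q\ge\chi z$, neither $W$ nor $\Psi$ increases. If $q<\chi z$, then $\Psi$ drops by at least $\chi c_1z\|\Delta A\|$, which covers any increase of $W$. So the step stays in $\mathcal K$.

**An $S$-step.** Put $\Delta=\|\Delta S\|/\sqrt{nb}$. Since $\ell_S$ does not increase, (9a) gives $\rho^+=O(\sqrt\kappa)$. The new point thus lies in $\mathcal D$, and $z^+=O(\kappa)$. We need three estimates.

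First, $D=O(1)$, and $\|H\Delta S\|\gtrsim\Delta$ because $\tilde B^{-1}=O(1)$. So (4) gives, for a constant $c_2>0$,

$$W^+-W\le-c_2g\Delta.\tag{17}$$

Second, $\mathcal H$ and $\nabla_A\ell_A$ change by $O(\Delta)$. This is immediate in Case I. In Case II, the pure pixels contribute $O(\Delta/(r\sqrt n))$ through $m$ and $O(\kappa^2\sqrt n\,\Delta)$ through $h$, and both are $O(\Delta)$. By (10),

$$|q^+-q|=O(\Delta).\tag{18}$$

Third, we claim that

$$\kappa\,|z^+-z|=o(1)\,g\Delta.\tag{19}$$

In Case II, $z$ is constant. In Case I, replacing every $s$ by $\bar s$ leaves $h$ unchanged and lowers $m$ by an amount $\gtrsim v$. Hence $v=O(\ell_S-\min_S\ell_S)=O(g)$. The same argument gives $v^+=O(g)$, since $\ell_S^+\le\ell_S$. So $z^+\neq z$ forces $g\gtrsim\varepsilon\kappa$. Also

$$|z^+-z|\le(\sqrt v+\sqrt{v^+})\Delta=O(\sqrt\kappa\,\Delta),$$

and (19) follows.

There are now three possibilities.

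1. Suppose $q\ge\chi z$. Then $\Psi^+-\Psi\le\chi^2((z^+)^2-z^2)=o(1)g\Delta$. By (17), $W+\Psi$ does not increase.

2. Suppose $q<\chi z$ and $g\ge\tau\kappa$. Then $\gamma=O(\kappa)$, and Lemma 3(i) gives $z=O(\varepsilon g)$. By (18) and (19),
$$\Psi^+-\Psi\le\chi^2z^+|z^+-z|+\chi z|q^+-q|\le\big(o(1)+O(\varepsilon)\big)g\Delta.$$
Again $W+\Psi$ does not increase.

3. Suppose $q<\chi z$ and $g<\tau\kappa$. Lemma 3(i) gives $v=o(1)\kappa$. Hence $z=\varepsilon\kappa$ and $\gamma=O(\varepsilon\kappa)\le\tau\kappa$. By Lemma 3(ii),
$$W^++\Psi^+\le2.5\kappa+O(\kappa^2)\le3\kappa.$$

In each case the step stays in $\mathcal K$. ∎

### 4.5. Proofs of Theorems 2 and 3

On $\mathcal D$, the two normalized block gaps sum to at least $g+\gamma$. Undoing the normalization and applying Lemma 3(iii), we get

$$\Gamma\gtrsim nr^2\varepsilon^3\,|1-\lambda\mu|\,\sigma\qquad\text{on }\mathcal K.$$

In Case I, $n$, $r$ and $\varepsilon$ depend only on $F,b,\Lambda,c$. This proves Theorem 2.

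In Case II, the same inequality proves the claim about $\Gamma$ in (b). For (c), a pure pixel is at distance at least $1/(4r)-2000$ from $T$. In the original units this is $1/4-2000r\ge1/8$.

For (a), a global minimizer has $m=h=0$. Thus $Bs_j=x_j$ for all $j$, $B(SG)_i=y^{(i)}$ for all $i$, and $QSG=0$. The points $y^{(i)}$ affinely span $\mathcal P$, so $SG$ has rank three. Hence $Q=0$ and $AS=X$.

Finally, suppose that a point of $\mathcal D$ is stationary for Problem (2). Its objective is proportional to $\beta m+h$, which is a function of the vectors $p_j=Bs_j$ plus a positive definite quadratic form in $Q$. Since $A$ is interior to $\mathcal A$, we have $Q=0$.

Let $R_j$ be the negative gradient of the objective in $p_j$, for $j=1,\dots,L$. Stationarity in $B$ gives $\sum_j\langle R_j,p_j\rangle=0$. Stationarity in $S$ gives $\langle R_j,a-p_j\rangle\le0$ for all $a\in T$, and so $\frac12\|R_j\|\le\langle R_j,p_j\rangle$. Hence every $R_j$ is zero.

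The objective is strictly convex in $(p_1,\dots,p_L)$ and vanishes at the true image. So $p_j=x_j$ for all $j$, which is impossible because the pure pixels lie outside $T$. The FW gap of (2) is therefore positive on $\mathcal D$. Continuity and compactness complete the proof of (b). ∎

## 5. CONCLUSION

HiBCD remains reliable when its subproblems are solved only roughly, but its guarantee requires both blocks to weight the two images in the same proportion. Any fixed mismatch permits a gap floor, of worst-case order $|1-\lambda\mu|$, that damping and reordering cannot remove.

These are worst-case results. The scenes depend on the weights, their ring pixels have low contrast, and the constants are not optimized. We do not show that a particular initialization method enters the trap. Extrapolated and multiplicative updates are covered only if they satisfy (4). Whether Theorem 3 holds with a shift-invariant blur remains open.
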